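\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{An elementary proof of the spectral distribution of the Coco--Russo matrix sequences on an interval and on a rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Coco--Russo finite difference method leads to nonsymmetric matrices. For the Dirichlet Laplacian on an interval or a rectangle, with linear interpolation at ghost points along one side, Coco, Ekstr\"om, Russo, Serra-Capizzano and Stissi showed that the scaled matrices have the same asymptotic eigenvalue distribution as the standard discrete Laplacian. Their proof uses the theory of Generalized Locally Toeplitz sequences and a theorem on non-Hermitian perturbations. We prove the same statement using only a trigonometric identity, the intermediate value theorem and Riemann sums. The argument gives an explicit error bound that does not depend on the position of the boundary. We also give a short derivation of their norm formulas for the inverse matrix in one dimension.
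\end{abstract}

{\bf Keywords:} Toeplitz matrix, eigenvalue distribution, ghost-point finite differences.

\section{Introduction}\label{sec:intro}

A ghost-point discretization of the Laplacian keeps the boundary conditions as separate equations, so its matrix $A_h$ is not symmetric. For the Coco--Russo method \cite{CR} on an interval and on a rectangle, with ghost points along one side, the main theorem of \cite{CERSS} (Theorem~4 there; we use the numbering of the arXiv version) states that the eigenvalues of $h^2A_h$ are nevertheless distributed as the real functions
\[
2-2\cos\theta\quad\text{in }1\mathbb{D},\qquad\qquad 4-2\cos\theta_1-2\cos\theta_2\quad\text{in }2\mathbb{D}.
\]
We give a direct proof. In $1\mathbb{D}$, a sine vector satisfies every row of the eigenvalue equation except the boundary row. The residual in that row alternates in sign along a uniform grid of frequencies, and this locates all the eigenvalues but two. The $2\mathbb{D}$ matrix splits into matrices of the same type. The theorem then reduces to the convergence of Riemann sums.

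Subsection~\ref{ssec:method} describes the method and the earlier work, and Subsection~\ref{ssec:tools} fixes the notation. Section~\ref{sec:1D} treats the $1\mathbb{D}$ matrix: it contains our only lemma and, independently of the rest, the norm estimates. Section~\ref{sec:2D} introduces the $2\mathbb{D}$ matrix and proves the main result, Theorem~\ref{th:main}. Section~\ref{sec:final} discusses the scope of the argument.

\subsection{Method description and motivation}\label{ssec:method}

Consider $-u''=f$ on $(a,b)$, with $u(a)=g_a$ and $u(b)=g_b$. Take nodes $x_j=x_0+jh$, $j=0,\ldots,n+1$, with $x_0<a<x_1$ and $x_{n+1}=b$, and put $\vartheta=(x_1-a)/h$. The method uses central differences at $x_1,\ldots,x_n$ and substitutes $g_b$ for $u_{n+1}$. The value $u_0$ at the ghost point $x_0$ remains an unknown, subject to $\vartheta u_0+(1-\vartheta)u_1=g_a$. The resulting matrix has order $n+1$ and is given by
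\begin{equation}\label{eq:A1}
h^2A_h=\begin{bmatrix}
\alpha&\beta&&&\\
-1&2&-1&&\\
&\ddots&\ddots&\ddots&\\
&&-1&2&-1\\
&&&-1&2
\end{bmatrix},\qquad \alpha=\vartheta h^2,\quad \beta=(1-\vartheta)h^2 .
\end{equation}

In \cite{CERSS} this matrix and its $2\mathbb{D}$ analogue are written as a Hermitian Toeplitz matrix plus a correction of small trace norm. The distribution of the Toeplitz part comes from the theory of Generalized Locally Toeplitz (GLT) sequences \cite{GS}. It is transferred to $h^2A_h$ by a perturbation theorem due to Golinskii and Serra-Capizzano \cite[Theorem~3.4]{GoSe}, and that theorem carries the difficulty. The shortest alternative we know replaces it by a Frobenius norm perturbation bound, such as those of Kahan \cite{Ka} or of Barbarino and Serra-Capizzano \cite{BaSe}. This route still relies on Schur triangularization and an inequality of Hoffman--Wielandt type. The proof below uses no perturbation theorem, no Szeg\H{o}-type theorem and no matrix norm.

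The devices we use are classical. Trigonometric characteristic equations for tridiagonal Toeplitz matrices with modified boundary entries are studied by Kulkarni, Schmidt and Tsui \cite{KST}, by Yueh and Cheng \cite{YC}, and by Veerman, Hammond and Baldivieso \cite{VHB}. Lemma~\ref{lem:loc} is an elementary instance of that kind of analysis. Closest in spirit is the work of Grudsky, Maximenko and Soto-Gonz\'alez \cite{GMS}, who locate the eigenvalues of a symmetric family by sign changes and note that the distribution follows. The splitting of the $2\mathbb{D}$ matrix is the one used in fast Poisson solvers \cite{BGN}. Our contribution is the observation that these devices suffice for the theorem of \cite{CERSS}, because the eigenvalues that they miss never have to be located.

\subsection{Toeplitz structures and related tools}\label{ssec:tools}

Throughout, $n\ge2$ and
\[
\varphi(\theta)=2-2\cos\theta,\qquad t_k=\frac{k\pi}{n+1},\quad k=0,\ldots,n+1 .
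\]
The function $\varphi$ is even and strictly increasing on $[0,\pi]$, and $|\varphi'|\le2$. The addition formula for the sine gives
\begin{equation}\label{eq:sine}
-\sin((m-1)s)+2\sin(ms)-\sin((m+1)s)=\varphi(s)\sin(ms).
\end{equation}
Let $T_n$ be the Toeplitz matrix $\operatorname{tridiag}(-1,2,-1)$ of order $n$. Since $\sin((n+1)t_l)=0$, identity \eqref{eq:sine} yields
\begin{equation}\label{eq:Tn}
T_n\mathbf w_l=\varphi(t_l)\mathbf w_l,\qquad \mathbf w_l=\bigl(\sin(it_l)\bigr)_{i=1}^n\neq\mathbf 0,\qquad l=1,\ldots,n .
\end{equation}
These $n$ eigenvalues are distinct, so the vectors $\mathbf w_l$ form a basis of $\mathbb C^n$.

\begin{definition}\label{def:distr}
Let $B_n$ be a matrix of order $d_n$, with eigenvalues $\lambda_i(B_n)$ listed according to algebraic multiplicity, and let $\kappa:[-\pi,\pi]^d\to\mathbb C$ be measurable. We write $\{B_n\}\sim_\lambda\kappa$ if, for every continuous $F:\mathbb C\to\mathbb C$ with compact support,
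\begin{equation}\label{eq:distr}
\frac1{d_n}\sum_{i=1}^{d_n}F(\lambda_i(B_n))-\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}F(\kappa(\boldsymbol\theta))\,d\boldsymbol\theta
\end{equation}
tends to $0$ as $n\to\infty$.
\end{definition}

If $\kappa$ is even in each variable, the mean over $[-\pi,\pi]^d$ equals the mean over $[0,\pi]^d$. A test function $F$ is bounded and uniformly continuous. Hence $\omega_F(\delta)=\sup_{|z-z'|\le\delta}|F(z)-F(z')|$ tends to $0$ as $\delta\to0$.

\section{Matrix formulation and analysis in $1\mathbb{D}$}\label{sec:1D}

For real $\alpha,\beta,\mu$, consider the matrix of order $n+1$
\[
M(\mu)=\begin{bmatrix}
\alpha&\beta&&&\\
-1&2+\mu&-1&&\\
&\ddots&\ddots&\ddots&\\
&&-1&2+\mu&-1\\
&&&-1&2+\mu
\end{bmatrix},
\]
with rows and columns indexed by $0,\ldots,n$. By \eqref{eq:A1}, $h^2A_h=M(0)$. The parameter $\mu$ will be needed in $2\mathbb{D}$.

\subsection{Locating the eigenvalues}

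\begin{lemma}\label{lem:loc}
For all real $\alpha,\beta,\mu$, the matrix $M(\mu)$ has $n-1$ distinct eigenvalues of the form
\[
\mu+\varphi(s_k),\qquad s_k\in[t_k,t_{k+1}),\qquad k=1,\ldots,n-1 .
\]
\end{lemma}

\begin{proof}
For $s\in(0,\pi)$ put $v_j=\sin((n+1-j)s)$, and let $\mathbf v=(v_j)_{j=0}^n$. This vector is nonzero because $v_n=\sin s$. By \eqref{eq:sine} and $v_{n+1}=0$, the equation $M(\mu)\mathbf v=(\mu+\varphi(s))\mathbf v$ holds in rows $1,\ldots,n$. It also holds in row $0$ exactly when $s$ is a zero of the real continuous function
\[
g(s)=\bigl(\alpha-\mu-\varphi(s)\bigr)\sin((n+1)s)+\beta\sin(ns).
\]
At $s=t_k$ the first term vanishes, so
\[
g(t_k)=\beta\sin(k\pi-t_k)=(-1)^{k+1}\beta\sin t_k,\qquad \sin t_k>0,\qquad k=1,\ldots,n .
\]
If $\beta=0$, take $s_k=t_k$. Otherwise $g(t_k)$ and $g(t_{k+1})$ have opposite signs for $k=1,\ldots,n-1$, so $g$ has a zero $s_k\in(t_k,t_{k+1})$. The eigenvalues obtained are distinct because $\varphi$ is strictly increasing on $[0,\pi]$.
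\end{proof}

The two remaining eigenvalues need not be real. For $n=2$, $\alpha=\beta=2$ and $\mu=0$, the spectrum is $\{2,\,2+\mathrm i,\,2-\mathrm i\}$.

\subsection{Estimating $\|A_h^{-1}\|_p$}

This subsection is not used in the proof of Theorem~\ref{th:main}. It recovers formulas (33) and (36) of \cite{CERSS}. There they are obtained from the Sherman--Morrison formula, with the maximizing column identified numerically. We write down the discrete Green function instead. Here $\|\cdot\|_p$ denotes the vector $p$-norm and the matrix norm that it induces.

\begin{proposition}\label{prop:norm}
Let $h=1/(n+1)$, $0\le\vartheta\le1$ and $\sigma=1-(1-\vartheta)h$. Then the matrix $A_h$ in \eqref{eq:A1} is invertible, with
\[
\|A_h^{-1}\|_1=\frac{1+h}{2h\sigma},\qquad
\|A_h^{-1}\|_\infty=\frac{2+(1-\vartheta)h(1-h)}{2\sigma}.
\]
Moreover, $\frac12(n+1)^{1/p}\le\|A_h^{-1}\|_p\le2(n+1)^{1/p}$ for $1\le p\le\infty$.
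\end{proposition}

\begin{proof}
Put $\ell_j=(1-jh)/\sigma$ and $r_j=j-1+\vartheta$, and define
\[
G_{j0}=\ell_j,\qquad G_{jc}=h^2\,r_{\min(j,c)}\,\ell_{\max(j,c)},\qquad j=0,\ldots,n,\quad c=1,\ldots,n .
\]
Both sequences are affine in $j$, and
\[
\ell_{n+1}=0,\qquad \vartheta\ell_0+(1-\vartheta)\ell_1=1,\qquad \vartheta r_0+(1-\vartheta)r_1=0 .
\]
Hence $A_hG$ is diagonal and its entry $(0,0)$ is $1$. For $c\ge1$, its entry $(c,c)$ is $\ell_c+r_ch/\sigma=1$. Thus $G=A_h^{-1}$.

The sequence $\ell_j$ is decreasing, and $|r_j|\le n$ for $0\le j\le n$. Therefore $|G_{jc}|\le\ell_j$, and column $0$ has the largest absolute sum, namely $\sum_{j=0}^n\ell_j=(1+h)/(2h\sigma)$.

For the rows, let $L=h^2\sum_{c=1}^n\ell_c=h(1-h)/(2\sigma)$. Row $0$ has absolute sum $\ell_0+(1-\vartheta)L$, which is the claimed value. For $j,c\ge1$ we have $|G_{jc}|\le h^2j\ell_c$. So row $j$ has absolute sum at most $\ell_j+jL\le\ell_j+jh/\sigma=\ell_0$.

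Finally, $h\le1/3$ and $1-h\le\sigma\le1$ give $(n+1)/2\le\|G\|_1\le n+1$ and $\|G\|_\infty\le2$. The upper bound for $\|G\|_p$ follows from the Riesz--Thorin inequality $\|G\|_p\le\|G\|_1^{1/p}\|G\|_\infty^{1-1/p}$. For the lower bound, H\"older's inequality shows that column $0$ has $p$-norm at least $(n+1)^{1/p-1}\|G\|_1$.
\end{proof}

\section{Problem formulation in $2\mathbb{D}$ and related analysis}\label{sec:2D}

We first reduce the $2\mathbb{D}$ matrix to the family $M(\mu)$, and then prove the distribution theorem in both dimensions.

\subsection{The Coco--Russo matrix on a rectangle}

Following \cite[Subsection~3.3]{CERSS}, consider the Dirichlet problem for $-\Delta$ on $[0,1]\times[a,1]$. The grid is $(ih,jh)$, with $h=1/(n+1)$ and $0<a<h$, and we put $\vartheta=(h-a)/h$. The five-point formula is used at the nodes with $1\le i,j\le n$, and the boundary values on $x=0$, $x=1$ and $y=1$ are eliminated. On $y=a$, the combination $\vartheta u_{i,0}+(1-\vartheta)u_{i,1}$ is set equal to the boundary datum. Group the unknowns into blocks $(u_{i,j})_{i=1}^n$, $j=0,\ldots,n$. The matrix then has order $n(n+1)$ and is given by
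\begin{equation}\label{eq:A2}
h^2A_h=\begin{bmatrix}
\alpha I&\beta I&&&\\
-I&2I+T_n&-I&&\\
&\ddots&\ddots&\ddots&\\
&&-I&2I+T_n&-I\\
&&&-I&2I+T_n
\end{bmatrix},
\end{equation}
where $I$ is the identity of order $n$ and $\alpha,\beta$ are as in \eqref{eq:A1}.

By \eqref{eq:Tn}, for every $\mathbf v\in\mathbb C^{n+1}$ we have
\[
h^2A_h(\mathbf v\otimes\mathbf w_l)=\bigl(M(\varphi(t_l))\mathbf v\bigr)\otimes\mathbf w_l .
\]
Since the $\mathbf w_l$ form a basis of $\mathbb C^n$,
\begin{equation}\label{eq:split}
h^2A_h\quad\text{is similar to}\quad M(\varphi(t_1))\oplus\cdots\oplus M(\varphi(t_n)).
\end{equation}

\subsection{Spectral analysis in $1\mathbb{D}$ and in $2\mathbb{D}$}

\begin{theorem}\label{th:main}
Let $h>0$ and $\vartheta\in\mathbb R$ depend on $n$ in an arbitrary way. The matrices \eqref{eq:A1} satisfy
\[
\{h^2A_h\}\sim_\lambda 2-2\cos\theta\qquad(d=1),
\]
and the matrices \eqref{eq:A2} satisfy
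\[
\{h^2A_h\}\sim_\lambda 4-2\cos\theta_1-2\cos\theta_2\qquad(d=2).
\]
In both cases, for every test function $F$ and every $n\ge2$, the modulus of the difference \eqref{eq:distr} is at most
\[
d\,\omega_F(2\pi/n)+\frac{4\sup|F|}{n+1}.
\]
\end{theorem}

\begin{proof}
It suffices to prove the bound, since it tends to $0$. Write $\omega=\omega_F(2\pi/n)$, and for $\mu\in\mathbb R$ set
\[
S(\mu)=\frac1{n+1}\sum_{i=1}^{n+1}F\bigl(\lambda_i(M(\mu))\bigr),\qquad
\Phi(\mu)=\frac1\pi\int_0^\pi F(\mu+\varphi(\theta))\,d\theta .
\]
The number $\Phi(\mu)$ is the mean of the averages of $F(\mu+\varphi)$ over the $n+1$ cells $[t_k,t_{k+1}]$, $k=0,\ldots,n$. For $k=1,\ldots,n-1$, pair the $k$-th cell with the eigenvalue $\mu+\varphi(s_k)$ given by Lemma~\ref{lem:loc}. Since $|\varphi'|\le2$, the value of $F$ at this eigenvalue is within $\omega$ of the cell average. Pair the two end cells with the two remaining eigenvalues. Wherever these lie, each pair gives a difference of at most $2\sup|F|$. Therefore
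\begin{equation}\label{eq:key}
|S(\mu)-\Phi(\mu)|\le\omega+\frac{4\sup|F|}{n+1}\qquad\text{for all }\mu\in\mathbb R .
\end{equation}

In $1\mathbb{D}$ we have $h^2A_h=M(0)$, and the claim is \eqref{eq:key} with $\mu=0$.

In $2\mathbb{D}$, by \eqref{eq:split}, the mean of $F$ over the eigenvalues of $h^2A_h$ is $\frac1n\sum_{l=1}^nS(\varphi(t_l))$. Replacing $S$ by $\Phi$ changes this mean by at most the right-hand side of \eqref{eq:key}. Since $t_l\in[(l-1)\pi/n,\,l\pi/n]$, the result $\frac1n\sum_{l=1}^n\Phi(\varphi(t_l))$ is a Riemann sum for
\[
\frac1\pi\int_0^\pi\Phi(\varphi(\theta_1))\,d\theta_1=\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi F(4-2\cos\theta_1-2\cos\theta_2)\,d\theta_2\,d\theta_1 .
\]
The error of this Riemann sum is at most $\omega$, because $|\Phi(\mu)-\Phi(\mu')|\le\omega_F(|\mu-\mu'|)$ and $|\varphi'|\le2$. Adding the two errors gives the bound.
\end{proof}

\section{Conclusions}\label{sec:final}

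The distribution theorem of \cite{CERSS} follows from one alternation of signs and from Riemann sums. The proof needs no bound on the entries of the boundary rows. For Lipschitz test functions it gives an error $O(1/n)$, uniformly in $\vartheta$.

The argument does use constant coefficients and separation of variables. For variable coefficients or curved domains, the GLT approach proposed in \cite{CERSS} remains the natural one. Norm estimates for the inverse in $2\mathbb{D}$, which are posed there as an open problem, are not addressed here.

\end{document}
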